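\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{A.\arabic{alemma}}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Eff}{\mathcal E}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\fin}{\hfill$\Box$\medskip}
\title{The largest possible cost of a missing stratum in the stratified proportional intensity model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In a randomized survival study with $K$ strata, an individual whose stratum is not recorded carries less information about the treatment effect than one whose stratum is known. We determine how large the loss can be when the $K$ baseline intensities are arbitrary. At the hypothesis of no effect, the fraction of information retained is at least a constant $c_K>0$, whatever the censoring distribution. We find the best constant for every $K$; in particular $c_2\approx0.188$ and $c_K\sim(\pi/eK)^2$. The order $K^{-2}$ remains exact at every effect size in a two-arm trial. We also obtain the sharp leading constant for a given proportion of failures, and a maximin rank test that needs no stratum information. Both are determined by an arc of a cycloid.
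\end{abstract}

\section{Introduction}

This paper asks how much information about a regression parameter can be destroyed by failing to record the stratum of an individual.

In the stratified version of Cox's (1972) model (see Andersen et al., 1993), an individual with covariate $X$ in stratum $k\in\{1,\ldots,K\}$ fails with intensity
\begin{equation}\label{model}
\lambda_k(t)\exp(\beta'X),
\end{equation}
and no relation is assumed between the functions $\lambda_k$. Stratifying variables, such as a histological stage, are often measured on part of the sample only. Dupuy and Leconte (2009) showed that regression calibration is then biased. Detais and Dupuy (2008) introduced a full likelihood for this situation. They described the efficient variance for $\beta$ through the inverse of an operator that has no closed form. That description does not say whether the individuals with a missing stratum must contribute anything, and one may suspect that suitably chosen baselines make them worthless.

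Information bounds for Cox models with missing data were derived by Nan, Emond and Wellner (2004), following Robins, Rotnitzky and Zhao (1994). The effect of an omitted prognostic factor on efficiency was studied by Lagakos and Schoenfeld (1984), Morgan (1986), Oakes and Jeong (1998) and Li et al. (2002). These works evaluate the loss at a given distribution or within given frailty families. Ye, Shao and Yi (2024) guarantee that covariate adjustment improves the log-rank test, and they describe the comparison of the stratified and unstratified tests as indefinite in general. With infinitely many strata the loss can be almost total: under complete follow-up, a positive stable frailty of index $a$ (Hougaard, 1986) leaves the fraction $a^2$ of the information. For finitely many strata we know of no earlier positive lower bound that is uniform in the baselines, even for $K=2$.

We obtain the sharp bound, in the spirit of the $0.864$ bound of Hodges and Lehmann (1956). In a randomized study at $\beta=0$, individuals with a missing stratum retain at least a fraction $c_K$ of their information, where $c_K$ is given by a scalar recursion. With two strata, $5.4$ such individuals are always worth more than one complete record, and $5.3$ need not be. The unstratified log-rank test has no such guarantee, even for $K=2$.

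The proofs rest on one observation. Each stratum adds a nonnegative hump to the integrated score, and the information is the Dirichlet energy of the sum of these humps. The humps can be overlapped so that their sum is nearly flat, but they cannot cancel.

Section \ref{data} fixes the setting. Section \ref{bound} gives the exact bound and its counterpart for $\beta\neq0$. Section \ref{asymp} treats large $K$ and rank tests, and Section \ref{disc} discusses the scope of the results. All proofs are in the Appendix.

\section{Data structure and model assumptions}\label{data}

We use the observation scheme of Detais and Dupuy (2008). Let $T^0$ be the failure time, $C>0$ the censoring time and $\tau<\infty$ the end of the study. Put $T=\min(T^0,C,\tau)$, $\Delta=1\{T^0\le\min(C,\tau)\}$ and $N(t)=\Delta1\{T\le t\}$. The stratum $S$ takes $K\ge2$ values. Given a vector $W$ of surrogate covariates, $\P(S=k\mid W)$ is proportional to $\exp(\gamma_k'W)$, with $\gamma_K=0$. The stratum is recorded when $R=1$ and missing when $R=0$. We observe $n$ independent copies of
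\[
\mathcal O=(T,\Delta,X,W,R,RS).
\]
The parameter is $\theta=(\beta,\gamma,\Lambda_1,\ldots,\Lambda_K)$, where $\Lambda_k(t)=\int_0^t\lambda_k$. Our conditions are as follows.
\begin{description}
\item[(a)] Given $(S,X,W,C,R)$, the time $T^0$ has intensity (\ref{model}) with $k=S$. Given $W$, the pair $(C,R)$ is independent of $S$.
\item[(b)] Each $\lambda_k$ is continuous and positive on $[0,\tau]$.
\item[(c)] $X$ and $W$ are bounded, the first component of $W$ is $1$, and $V=\operatorname{var}X$ and $\E WW'$ are positive definite.
\item[(d)] $X$ is independent of $(S,W,C,R)$. The laws of $X$ and of $(W,C,R)$ do not involve $\theta$.
\item[(e)] $\P(R=0)>0$, and $\P(R=1,C\ge\tau\mid W)$ is bounded away from $0$.
\end{description}
A \emph{model} is a choice of $\theta$ and of the laws in (d) that satisfies these conditions.

Let $M(t)=N(t)-e^{\beta'X}\Lambda_S(t\wedge T)$, $M=M(\tau)$ and $\psi=\E[M\mid\mathcal O]$. Observed-data scores are the conditional expectations of full-data scores given $\mathcal O$. Thus the score for $\beta$ is $X\psi$, and the scores for the baselines are $\E[\int_0^\tau h_S(t)\dd M(t)\mid\mathcal O]$ with $h_1,\ldots,h_K$ bounded. The efficient information $I$ is the variance of the residual of $X\psi$ after projection on the closed span of the scores for $\gamma$ and the baselines (van der Vaart, 1998, Chapter 25). We write $I_{\rm full}$ for the same quantity when $S$ is always recorded.

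\medskip\noindent\textsc{Remark 1.} Condition (d) describes a randomized treatment that does not affect censoring or missingness. It is our main restriction on the setting of Detais and Dupuy. We also allow an intercept in $W$. None of our arguments uses the large-sample theory of their nonparametric maximum likelihood estimator.

\section{The least possible information}\label{bound}

At $\beta=0$ the information has a simple form, and it governs the local power of an explicit test. The argument is the usual one for randomized studies (compare Lu and Tsiatis, 2008).

\begin{lemma}\label{null}
Under conditions (a)--(e), if $\beta=0$ then
\[
I=\{\P(\Delta=1,R=1)+\Eff\,\P(\Delta=1,R=0)\}V,\qquad
\Eff=\frac{\E[\psi^2\mid R=0]}{\P(\Delta=1\mid R=0)}\le1 .
\]
There are statistics $U_n$ and $\widehat I_n$ such that, under $\beta=h/\sqrt n$ for any fixed $h$, $U_n$ converges in law to $N(Ih,I)$ and $\widehat I_n\to I$ in probability.
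\end{lemma}

Since $I_{\rm full}=\P(\Delta=1)V$, the number $\Eff$ is the fraction of information retained by an individual with a missing stratum. To state its least value, define
\[
\Phi_c(z)=z-\tfrac12\{(1+\log z)_+^2+c\},\qquad z\le1,
\]
where $(1+\log z)_+$ is read as $0$ for all $z\le1/e$. Let $c_K$ be the solution in $(0,1)$ of
\begin{equation}\label{cK}
\Phi_c^{K-1}(1)=\exp(-\sqrt{1-c}),
\end{equation}
where the exponent $K-1$ denotes iteration. Our main result is the following.

\begin{theorem}\label{main}
For every $K\ge2$, equation (\ref{cK}) has a unique solution. Under conditions (a)--(e), every model with $K$ strata and $\beta=0$ satisfies
\[
\Eff\ge c_K .
\]
No larger constant is possible, even among models in which $W\equiv1$, $C\ge\tau$, and $R$ is independent of the other variables with any prescribed mean in $(0,1)$.
\end{theorem}

In particular $c_2=1-a^2$, where $a>0$ solves $a^2=2e^{-a}$. The first values are
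\[
c_2\approx0.188,\qquad c_3\approx0.092,\qquad c_4\approx0.056,\qquad c_5\approx0.038 .
\]

\noindent\textsc{Remark 2.} The least favourable baselines form a relay. The late failures of each stratum occur together with the early failures of the next, so that negative and positive residuals are averaged. The last stratum is very large and has only started to fail when the study ends.

\medskip
The next result shows that a guarantee of the same order holds at every effect size. Exchanging the arms if necessary, we may take $\beta\ge0$.

\begin{theorem}\label{anybeta}
Assume (a)--(e). Let $X$ be Bernoulli with mean $r$, let $\beta\ge0$, and let $R$ be independent of the other variables with mean $\rho$. Put $q=(1-r)/(1-r+re^\beta)$. Then
\[
\rho+\rho(1-\rho)q^2c_K\ \le\ \inf\frac{I}{I_{\rm full}}\ \le\ \rho+(1-\rho)\frac{A}{K^2}.
\]
The infimum is over all such models with $K$ strata and the given $(\beta,r,\rho)$, and $A<\infty$ depends only on $(\beta,r)$.
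\end{theorem}

The complete-case partial likelihood estimator has efficiency $\rho$ relative to $I_{\rm full}$. Theorem \ref{anybeta} shows that it falls short of the information bound by a margin that is uniform in the baselines and the censoring.

\section{Asymptotic properties}\label{asymp}

We now let $K$ grow and take the proportion of failures into account. For $0<d<1$, let $c_K(d)$ be the infimum of $\Eff$ over models with $K$ strata, $\beta=0$ and $\P(\Delta=1\mid R=0)\ge d$. Define $\kappa$ on $[0,1]$ by $\kappa(0)=0$ and
\begin{equation}\label{kappa}
d=\frac{\alpha-\sin\alpha\cos\alpha}{\alpha-\tan\alpha},\qquad
\kappa(d)=\frac{4\alpha^3}{\alpha-\tan\alpha},\qquad \frac\pi2<\alpha\le\pi .
\end{equation}

\begin{theorem}\label{large}
As $K\to\infty$,
\[
K^2c_K\to\frac{\pi^2}{e^2},\qquad K^2c_K(d)\to\frac{\kappa(d)}{e^2d}\quad(0<d<1).
\]
The ratio $\kappa(d)/d$ increases from $\pi^2$ to $4\pi^2$ as $d$ goes from $0$ to $1$.
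\end{theorem}

The test in Lemma \ref{null} learns the baselines from the individuals whose stratum is recorded. We next ask what can be guaranteed without any stratum information, taking the maximin point of view of Gastwirth (1966) and Bose and Slud (1995).

Consider two arms and $C\ge\tau$, and let $d=\P(\Delta=1)$ at $\beta=0$. Rank the $T_i$, breaking ties at $\tau$ at random, and use the statistic
\[
\sum_{i=1}^n(X_i-\bar X)\,b\{\operatorname{rank}(T_i)/(n+1)\}.
\]
Let $\mathcal B_d$ be the class of nonincreasing $b\in L^2(0,1)$ with mean zero that are constant on $(d,1)$ and for which $\omega=-b'$ is continuous and bounded away from $0$ on $(0,d]$. A downward jump just after $d$ is allowed. Let $e_K(b,d)$ be the infimum, over these models with $K$ strata and the given $d$, of the Pitman efficiency of the test relative to the stratified log-rank test with all strata known.

\begin{theorem}\label{rank}
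For $0<d<1$ and $b\in\mathcal B_d$,
\[
\lim_{K\to\infty}K^2e_K(b,d)=\frac{\big(\int_0^d\sqrt\omega\,\big)^4}{16\,d\int_0^1b^2}\ \le\ \frac{\kappa(d)}{16\,d}.
\]
With $\alpha$ as in (\ref{kappa}), equality holds for the cycloid scores
\[
b\Big(\frac{\varphi-\sin\varphi\cos\varphi}{\alpha-\tan\alpha}\Big)=\cot\varphi\quad(0<\varphi\le\alpha),\qquad b(u)=\cot\alpha\quad(u>d).
\]
\end{theorem}

The unstratified log-rank test has $b(u)=1+\log(1-u)$ for $u\le d$ and $b(u)=\log(1-d)$ for $u>d$. Then $\int b^2=d$, and the limit is $(1-\sqrt{1-d})^4/d^2$. The table lists the limit of $K^2$ times the worst-case efficiency.
\begin{center}
\begin{tabular}{lccc}
\hline
 & $d\to0$ & $d=1/2$ & $d\to1$\\
\hline
Information bound & $(\pi/e)^2\approx1.34$ & $1.73$ & $(2\pi/e)^2\approx5.34$\\
Cycloid rank test & $(\pi/4)^2\approx0.62$ & $0.80$ & $(\pi/2)^2\approx2.47$\\
Log-rank test & $0$ & $0.029$ & $1$\\
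\hline
\end{tabular}
\end{center}

\noindent\textsc{Remark 3.} For every $d$, the second row is $(e/4)^2\approx0.46$ times the first. The log-rank test admits no such comparison. Already for $K=2$, its worst-case efficiency is at most $d^2/\{16(1-d)^2\}$ (see the end of A.5), which tends to $0$ with $d$.

\section{Discussion}\label{disc}

In a randomized study with finitely many strata, no choice of baseline intensities makes the incomplete records worthless. For planning, Theorem \ref{main} says that a failure with a missing stratum may be counted as $c_K$ failures in the usual local power calculation, provided an efficient test is used.

Three limits of the results should be kept in mind. First, all efficiencies refer to $n\to\infty$ at a fixed model, and large samples may be needed near the least favourable baselines. Second, for $\beta\ne0$ we have found the exact order in $K$ but not the best constant. Third, the cycloid scores are shown to be maximin to leading order in $K$, within the class $\mathcal B_d$, and under censoring at a fixed time.

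\section*{Appendix A. Proofs of Theorems}

\subsection*{A.1 Proof of Lemma \ref{null}}

At $\beta=0$, the vector $\mathcal O^-=(T,\Delta,W,R,RS)$ is independent of $X$. Both $\psi$ and the nuisance scores are functions of $\mathcal O^-$. Hence $(X-\E X)\psi$ is orthogonal to the nuisance scores. Since $\psi$ is itself a nuisance score (take $h_k\equiv1$), the efficient score is $(X-\E X)\psi$, and $I=V\E\psi^2$. The formula and the bound $\Eff\le1$ follow from $\E[M^2\mid R]=\P(\Delta=1\mid R)$ and from $\psi=M$ on $\{R=1\}$.

Using only the individuals with $R=1$ and ignoring $X$, estimate $\gamma$ by logistic maximum likelihood and $\Lambda_k$ by the Nelson--Aalen estimator. Estimate $\lambda_k$ by difference quotients on a regular grid with $\lceil n^{1/4}\rceil$ cells. At $\beta=0$ the Nelson--Aalen error is uniformly $O_p(n^{-1/2})$, so all these estimators are uniformly consistent. By (b) and (c), the plug-in values satisfy $\max_i|\widehat\psi_i-\psi_i|=o_p(1)$.

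Put $U_n=n^{-1/2}\sum(X_i-\bar X)\widehat\psi_i$, and let $\widehat I_n$ be $n^{-1}\sum\widehat\psi_i^2$ times the sample variance of $X$. Given the $\mathcal O_i^-$, the error caused in $U_n$ by using $\widehat\psi_i$ for $\psi_i$ has mean zero and variance at most $V\max_i|\widehat\psi_i-\psi_i|^2$. Thus $U_n=n^{-1/2}\sum(X_i-\E X)\psi_i+o_p(1)$. Contiguity and Le Cam's third lemma complete the proof. \fin

\subsection*{A.2 Proof of Theorem \ref{main}}

\emph{The constant.} Since $1+\log z<z$ for $0<z<1$, the map $\Phi_c$ is strictly increasing. It decreases with $c$, it satisfies $\Phi_c(z)\le z-c/2$, and $\Phi_0$ fixes $1/e$. So the left side of (\ref{cK}) is continuous and decreasing in $c$, exceeds $1/e$ at $c=0$, and is below $1$ at $c=1$. The right side increases from $1/e$ to $1$. Hence $c_K$ exists, is unique, and decreases with $K$. Put
\[
c=c_K,\qquad \mu=1-\sqrt{1-c},\qquad\text{so that } c+\mu^2=2\mu .
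\]
From $0.9^2<2e^{-0.9}$ we get $\mu<0.1$ and $c<0.19$. We shall also need
\begin{equation}\label{half}
\Phi_{c/2}^K(1)\ge1/e .
\end{equation}
To see this, note that $\Phi_{c/2}^{K-1}(1)\ge z:=e^{\mu-1}+c/4$ and that $1+\log z\le\mu+ec/4\le2.4\mu$. Therefore
$\Phi_{c/2}(z)\ge e^{\mu-1}-2.88\mu^2\ge1/e+\mu(1/e-2.88\mu)\ge1/e$.

\medskip\noindent\emph{Reduction.} A \emph{mixture} consists of positive weights $p_1,\ldots,p_K$ with sum $1$ and subprobability densities $f_k$ on $[0,\tau]$. It describes $(S,T,\Delta)$ when censoring occurs only at $\tau$. We put $F_k(t)=\int_0^tf_k$ and $\Lambda_k=-\log(1-F_k)\in[0,\infty]$. The mixture is \emph{regular} if (b) holds. For a mixture write
\[
M=\Delta-\Lambda_S(T),\quad\psi=\E[M\mid T,\Delta],\quad J=\E\psi^2,\quad u(t)=\sum_kp_kF_k(t),\quad d=u(\tau)=\E M^2 .
\]
Define $y$ on $[0,d]$ by
\begin{equation}\label{y}
y(u(t))=\E[\psi N(t)]=\sum_kp_k\Lambda_k(t)e^{-\Lambda_k(t)},
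\end{equation}
and extend it linearly on $[d,1]$ with $y(1)=0$. Then $\psi=y'(u(T))$ for a failure, and $\psi$ is the slope of $y$ on $(d,1)$ for a survivor. Thus
\begin{equation}\label{energy}
J=\int_0^1y'^2,\qquad y\ge0,\qquad y'\le1,\qquad y(0)=y(1)=0 .
\end{equation}
In a model with $\beta=0$, conditioning on $(W,C)$ and $R=0$ gives a regular mixture with $\min(C,\tau)$ in place of $\tau$. By (a), its $\psi$ coincides with that of the model. So the lower bound follows if $J\ge cd$ for every regular mixture. We prove this in two lemmas. Let $G(m)=e^{m-1}-m\ge0$.

\begin{alemma}\label{passage}
Let $w_1,\ldots,w_s\ge0$ and let $H$ be measurable on $[0,1)$. Suppose that for each $m\in[0,1)$ there are continuous functions $h_1,\ldots,h_s$ on a compact interval such that
\begin{itemize}
\item[(i)] $h_k\ge-mw_k$ and $\sum_kh_k\le H(m)$ everywhere;
\item[(ii)] for each $k$ there is a time $t_k$ with $h_k(t_k)\ge w_kG(m)$ and $h_k\ge0$ up to $t_k$.
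\end{itemize}
If $c'>0$ and $\Phi_{c'}^s(1)=e^{\mu'-1}$ with $\mu'\ge0$, then $2\int_{\mu'}^1H\ge(c'+\mu'^2)\sum_kw_k$.
\end{alemma}

\pf Order the weights so that $w_1\le\cdots\le w_s$. Evaluating $\sum h_k$ at $\min_{k\ge j}t_k$ gives, for every $j$,
\[
H(m)\ge w_jG(m)-m\sum_{i<j}w_i .
\]
Let $m_j=1+\log\Phi_{c'}^j(1)$, so that $1=m_0>\cdots>m_s=\mu'$. Use the $j$th inequality on $(m_j,m_{j-1})$. In the resulting lower bound for $2\int_{\mu'}^1H$, the coefficient of $w_j$ is
\[
2\int_{m_j}^{m_{j-1}}G(m)\dd m-2\int_{\mu'}^{m_j}m\dd m
=2(e^{m_{j-1}-1}-e^{m_j-1})-m_{j-1}^2+\mu'^2=c'+\mu'^2 .
\]
\fin

\begin{alemma}\label{key}
In a regular mixture, let $\xi$ satisfy $\E\xi=0$ and $\E[\xi N(t)]\ge y(u(t))$ for all $t\in[0,\tau]$. Then $\E\xi^2\ge c_Kd$.
\end{alemma}

\pf Put $L_k=\Lambda_k(\tau)$, $\Gamma(x)=1-(1+x)e^{-x}$, and for $0\le m<1$
\[
g_m(x)=xe^{-x}-m(1-e^{-x})=(1-m)xe^{-x}-m\Gamma(x).
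\]
The function $\Gamma$ is increasing, with $0\le\Gamma(x)\le\min(x,1)$. On $[0,1-m]$, the function $g_m$ is concave and increases from $0$ to $G(m)$. For all $t$,
\begin{equation}\label{hinge}
\E[(\xi-m)_+\Delta]\ge\E[(\xi-m)N(t)]\ge\sum_kh_k(t),\qquad h_k(t)=p_kg_m(\Lambda_k(t)).
\end{equation}

\emph{Case 1: $\ell=\min_kL_k\le1$.} Relabel so that $L_K=\ell$, and let $w_k=p_k\Gamma(L_k)$. Then $h_k\ge-mw_k$. Let $t_k$ be the time at which $\Lambda_k=\min(L_k,1-m)$. Concavity gives $h_k(t_k)\ge p_k\min(L_k,1)G(m)\ge w_kG(m)$. Apply Lemma \ref{passage} to the first $K-1$ strata, with $c'=c$ and $H(m)=\E[(\xi-m)_+\Delta]+mw_K$. This yields
\[
\E[(\xi-\mu)^2\Delta]\ge2\int_\mu^1\E[(\xi-m)_+\Delta]\dd m\ge2\mu\sum_{k<K}w_k-(1-\mu^2)w_K .
\]
Also $\E[(\xi-1)\Delta]\ge y(d)-d=-\sum_kw_k$. Since $\xi^2-c=(\xi-\mu)^2+2\mu(\xi-1)$, we obtain
\[
\E[(\xi^2-c)\Delta]\ge-(1+c)w_K .
\]
The survivors make up this deficit. We have $\E[\xi(1-\Delta)]\le-y(d)$, and $y(d)/(1-d)$ is a weighted mean of the $L_k$. Hence
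\[
\E[\xi^2(1-\Delta)]\ge\frac{y(d)^2}{1-d}\ge\ell\,y(d)\ge p_K\ell^2e^{-\ell}\ge\frac{w_K}{e-2}\ge(1+c)w_K,
\]
where we used $e^\ell-1-\ell\le(e-2)\ell^2$ and $c<0.19$. Adding the last two displays gives $\E\xi^2\ge cd$.

\emph{Case 2: every $L_k>1$.} Take $w_k=p_k$, and let $t_k$ be the time at which $\Lambda_k=1-m$. By (\ref{half}) and (\ref{hinge}), Lemma \ref{passage} applies to all $K$ strata with $c'=c/2$. It gives
\[
\E\xi_+^2=2\int_0^\infty\E(\xi-m)_+\dd m\ge c/2 .
\]
For the negative part,
\[
\E(-\xi-m)_+\ge\E[(-\xi-m)\{1-N(t)\}]\ge\sum_kp_k\{\Lambda_k(t)-m\}e^{-\Lambda_k(t)} .
\]
Run time backwards from $\tau$. The $k$th term is always at least $-mp_k$. It is nonnegative until $\Lambda_k=1$, where it equals $p_k(1-m)/e$. This is at least $p_kG(m)$, because $G$ is convex with $G(0)=1/e$ and $G(1)=0$. Lemma \ref{passage} now gives $\E\xi_-^2\ge c/2$. So $\E\xi^2\ge c\ge cd$. \fin

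Taking $\xi=\psi$ proves $\Eff\ge c_K$. For sharpness we construct the relay, and then show that it can be made regular.

\begin{alemma}\label{relay}
Let $0=a_0<a_1\le\cdots\le a_{K-1}$, $0<\ell\le a_{K-1}$, and weights $p_k$ satisfy
\begin{equation}\label{balance}
\frac{p_j}{p_{j+1}}=1-(1-a_j)e^{a_j}\quad(1\le j\le K-2),\qquad
p_{K-1}e^{-a_{K-1}}=p_K\int_0^\ell(a_{K-1}-v)e^{-v}\dd v .
\end{equation}
Then there is a mixture with these weights, with $\Lambda_j(\tau)=\infty$ for $j<K$ and $\Lambda_K(\tau)=\ell$, in which the following holds. For a failure in stratum $j<K$, $1-\psi$ is the point of $[a_{j-1},a_j]$ nearest to $\Lambda_j(T)$. For a failure in stratum $K$, $1-\psi=a_{K-1}$. For a survivor, $\psi=-\ell$.
\end{alemma}

\pf Use two consecutive time intervals for each $j=1,\ldots,K-1$. On the first, only $\Lambda_j$ moves, from $a_{j-1}$ to $a_j$. On the second, only $\Lambda_j$ and $\Lambda_{j+1}$ move. There $\Lambda_j$ goes from $a_j$ to $\infty$, and $\Lambda_{j+1}\in[0,a_j]$ is determined by
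\[
p_j\int_{a_j}^{\Lambda_j(t)}(v-a_j)e^{-v}\dd v=p_{j+1}\int_0^{\Lambda_{j+1}(t)}(a_j-v)e^{-v}\dd v .
\]
By (\ref{balance}), $\Lambda_{j+1}$ increases continuously from $0$ to $a_j$, or to $\ell$ if $j=K-1$. Parametrize each interval so that $u$ is affine; then the $F_k$ are Lipschitz. Differentiating the display shows that $\E[\Lambda_S(T)\mid T=t,\Delta=1]=a_j$ almost everywhere on the second interval. This gives the stated values of $\psi$. \fin

\begin{alemma}\label{approx}
Every mixture is a limit of regular mixtures with the same weights, in the sense that the $f_k$ converge in $L^1$. If $0<d<1$, then $d$ can be kept fixed. Let $\zeta=\zeta_\Delta(\Lambda_S(T))$, where $\zeta_0,\zeta_1$ are continuous and grow at most linearly. Then $\E[\E(\zeta\mid T,\Delta)^2]$ is continuous under $L^1$ convergence of the $f_k$. In particular, so is $J$.
\end{alemma}

\pf Replace $f_k$ by $(1-\varepsilon)f_k+\varepsilon d'/\tau$ with $d'\in(0,1)$, taking $d'=d$ if possible. Then approximate in $L^1$ by positive continuous functions with the same integral.

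For continuity, note that $\Lambda_S(T)$ is stochastically smaller than a standard exponential variable. Up to a uniformly small $L^2$ error, we may therefore assume that $\zeta_0,\zeta_1$ have compact support. They are then bounded continuous functions of $F_S(T)$, and the $F_k$ converge uniformly. The quantity of interest is
\[
\int_0^\tau\frac{\{\sum_kp_kf_k\zeta_1(\Lambda_k)\}^2}{\sum_kp_kf_k}\dd t
\]
plus a similar term for the atom at $\tau$. It converges because $(x,z)\mapsto x^2/z$ is Lipschitz on every cone $|x|\le\mathrm{const}\cdot z$. \fin

Now take $a_j=-\log\Phi_c^j(1)$, so that $a_{K-1}^2=1-c$. The first part of (\ref{balance}) fixes the ratios of $p_1,\ldots,p_{K-1}$. The second has a solution $\ell$ for $p_K$ near $1$, and $\ell\to0$ as $p_K\to1$. For $j<K$,
\begin{align*}
\E[(M-\psi)^2\mid S=j]&=\int_0^{a_{j-1}}(a_{j-1}-v)^2e^{-v}\dd v+\int_{a_j}^\infty(v-a_j)^2e^{-v}\dd v\\
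&=1+(1-a_{j-1})^2-2e^{-a_{j-1}}+2e^{-a_j}=1-c .
\end{align*}
For a failure in stratum $K$, $(M-\psi)^2\ge(a_{K-1}-\ell)^2\ge1-c-2\ell$. Hence
\[
J=d-\E(M-\psi)^2\le(c+2\ell)d .
\]
By Lemma \ref{approx}, there are regular mixtures with $J/d$ arbitrarily close to $c_K$. Each of them defines a model of the kind stated in the theorem. \fin

\subsection*{A.3 Proof of Theorem \ref{anybeta}}

By (d), $\E[X\mid S,T,\Delta=1]=\bar x(\Lambda_S(T))$, where
\[
\bar x(a)=\frac{re^\beta\exp(-e^\beta a)}{re^\beta\exp(-e^\beta a)+(1-r)e^{-a}}\le1-q .
\]
The full-data efficient score is the partial likelihood score $\zeta=\int_0^\tau\{X-\bar x(\Lambda_S(t))\}\dd M(t)$, and
\begin{equation}\label{full}
I_{\rm full}=\|\zeta\|^2=\E[\{X-\bar x(\Lambda_S(T))\}^2\Delta]\le\P(X=1,\Delta=1).
\end{equation}
Let $\Pi$ denote conditional expectation given $(T,\Delta,X,W)$. Let $g$ range over the closed span of the full-data nuisance scores, to which $\zeta$ is orthogonal. Then
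\[
I=\inf_g\{\rho\|\zeta\|^2+\rho\|g\|^2+(1-\rho)\|\Pi\zeta-\Pi g\|^2\}.
\]
Using $\|g\|\ge\|\Pi g\|$ for the lower bound and $g=0$ for the upper bound, we get
\begin{equation}\label{sandwich}
\rho(1-\rho)\|\Pi\zeta\|^2\le I-\rho I_{\rm full}\le(1-\rho)\|\Pi\zeta\|^2 .
\end{equation}
For $t\le\min(C,\tau)$, direct integration gives $\E[\zeta N(t)\mid S,X=i,W,C]=B_i(\Lambda_S(t))$, where
\[
B_i(a)=e^{\beta i}\exp(-e^{\beta i}a)\int_0^a\{i-\bar x(v)\}\dd v .
\]

\emph{Lower bound.} Condition on $(W,C)$ and $X=1$. This gives a regular mixture with cumulative intensities $e^\beta\Lambda_k$. Since $B_1(a)\ge qe^\beta a\exp(-e^\beta a)$, Lemma \ref{key} applies to $\xi=\Pi\zeta/q$. Thus $\|\Pi\zeta\|^2\ge q^2c_K\P(X=1,\Delta=1)$. Combine this with (\ref{full}) and (\ref{sandwich}).

\emph{Upper bound.} Put $B(x)=(B_0(e^x),B_1(e^x))$. This function and all its derivatives decay exponentially at $\pm\infty$. We first construct a smooth function $v$ with $v'>0$, equal to $\delta s$ for large $|s|$ and some $\delta>0$, such that
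\begin{equation}\label{flat}
\sum_{k\in\mathbb Z}B(v(t-k))\quad\text{does not depend on }t .
\end{equation}
Choose one or two points $x_l$ such that the vectors $B'(x_l)$ form a basis of the span of the range of $B$. Choose a smooth compactly supported $\chi$ with $\sum_k\chi(t-k)=1$. By Poisson summation, $\sum_kB(\delta(t-k))$ is a constant plus a periodic function $\epsilon_\delta(t)$ whose $C^1$ norm is $O(\delta^2)$. Set
\[
v(s)=\delta s+\sum_l\eta_l(s)\chi(s-x_l/\delta),
\]
with $\eta_l$ of period $1$. For small $\delta$ the corrections have disjoint supports, so (\ref{flat}) holds if
\[
\sum_l\sum_k\big[B\{\delta(t-k)+\eta_l(t)\chi(t-k-x_l/\delta)\}-B\{\delta(t-k)\}\big]=-\epsilon_\delta(t).
\]
View the left side as a function of $(t,\eta)$. It is periodic in $t$, vanishes at $\eta=0$, and has second derivatives bounded uniformly in $\delta$ for $|\eta|\le1$. Its derivative in $\eta_l$ at $\eta=0$ is $B'(x_l)+O(\delta)$. The implicit function theorem gives a smooth periodic solution $\eta$ with $C^1$ norm $O(\delta^2)$. Hence $v'>0$ for small $\delta$. We fix such a $\delta$, which depends only on $(\beta,r)$.

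Take $W\equiv1$ and $C\ge\tau$, and identify $(0,\tau)$ with $\mathbb R$ by a smooth increasing map. Put
\[
\Lambda_k(t)=e^{v(t-k)},\qquad p_k=z_k^2,\qquad z_k=\sqrt{\tfrac2{K+1}}\,\sin\tfrac{\pi k}{K+1}\quad(1\le k\le K),
\]
and $z_k=0$ for all other integers $k$. Then $\sum_k(z_{k+1}-z_k)^2\le\pi^2/K^2$. These weights are the discrete form of the density of least Fisher information on an interval (see Bickel, 1981).

Fix an arm $i$. Let $f(s)$ and $h(s)$ be the derivatives of $1-\exp(-e^{\beta i+v(s)})$ and of $B_i(e^{v(s)})$. Write $f_k=f(t-k)$ and $h_k=h(t-k)$. Then
\[
\E[(\Pi\zeta)^2\mid X=i]=\int\frac{(\sum_kz_k^2h_k)^2}{\sum_kz_k^2f_k}\dd t .
\]
By (\ref{flat}), $\sum_{k\in\mathbb Z}h_k=0$. So with $j=\lfloor t\rfloor$, the Cauchy--Schwarz inequality gives
\[
\Big(\sum_kz_k^2h_k\Big)^2=\Big(\sum_k(z_k^2-z_j^2)h_k\Big)^2\le\sum_k(z_k+z_j)^2f_k\cdot\sum_k(z_k-z_j)^2\frac{h_k^2}{f_k}.
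\]
The first factor on the right is at most a constant times $\sum z_k^2f_k$, because $\sum_kf_k$ is bounded and $f$ is bounded below on $[0,1]$. The integral of the second factor is at most
\[
\sum_k(z_{k+1}-z_k)^2\int(1+|s|)^2\frac{h(s)^2}{f(s)}\dd s=O(K^{-2}).
\]
The last integral is finite since $|h|/f=O(1+e^v)$. Thus $\|\Pi\zeta\|^2=O(K^{-2})$. All individuals fail, so $\|\zeta\|^2$ is a positive constant depending only on $(\beta,r)$.

Finally, approximate the control arm by regular mixtures. The treated-arm densities $e^\beta(1-F_k)^{e^\beta-1}F_k'$ then also converge in $L^1$. Lemma \ref{approx}, applied in each arm and in each stratum, shows that $\|\Pi\zeta\|^2$ and $\|\zeta\|^2$ converge. The upper bound now follows from (\ref{sandwich}). \fin

\subsection*{A.4 Proof of Theorem \ref{large}}

\emph{The limit of $K^2c_K$.} Each iteration of $\Phi_c$ lowers its argument by at least $c/2$, so $c=c_K\to0$. Put
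\[
m_j=1+\log\Phi_c^j(1),\qquad \Psi(m)=\int_0^m\frac{2e^{v-1}}{v^2+c}\dd v .
\]
Then $\sqrt c\,\Psi(m)\to\pi/e$ for every fixed $m>0$. Also $\Psi(m_{K-1})=\Psi(\mu)\le2$, since $\mu\le c$. The recursion gives
\[
1\le\Psi(m_{j-1})-\Psi(m_j)\le\frac{m_{j-1}^2+c}{m_j^2+c}.
\]
Hence $K-1\le\Psi(1)$.

Fix $\eta\in(0,1/e)$. We have $m_{j-1}-m_j\le e(m_{j-1}^2+c)/2$, so the ratio above is at most $1/(1-e\eta)$ when $m_{j-1}\le\eta$. Since $\Phi_0(e^{\eta-1})>1/e$, the first $m_j$ that is at most $\eta$ exceeds some fixed $\eta'>0$ for all large $K$. Thus $K-1\ge(1-e\eta)\{\Psi(\eta')-2\}$. Letting $K\to\infty$ and then $\eta\to0$ gives $K\sqrt c\to\pi/e$.

\medskip\noindent\emph{The cycloid.} Write $D=\alpha-\tan\alpha$. In (\ref{kappa}), the derivative of $d$ with respect to $\alpha\in(\pi/2,\pi)$ is
\[
D^{-2}\tan^2\alpha\,\{\alpha(1+2\cos^2\alpha)-3\sin\alpha\cos\alpha\}>0,
\]
and $\kappa'(d)=4\alpha^2/\sin^2\alpha$. So $\kappa$ is well defined, continuous and convex, with $\kappa'(0)=\pi^2$ and $\kappa(1)=4\pi^2$. This proves the claim about $\kappa(d)/d$.

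For $0<d\le1$ define
\[
Y_*\Big(\frac{\varphi-\sin\varphi\cos\varphi}{D}\Big)=\frac{2\alpha\sin^2\varphi}{D},\qquad0\le\varphi\le\alpha,
\]
and extend $Y_*$ linearly on $[d,1]$ with $Y_*(1)=0$. Then $Y_*'=2\alpha\cot\varphi$ on $(0,d)$. Since $1-d=-\sin^2\alpha\tan\alpha/D$, the slope on $(d,1)$ is $2\alpha\cot\alpha$, so $Y_*'$ is continuous on $(0,1)$. With $\kappa=\kappa(d)$,
\begin{equation}\label{cyc}
-Y_*''=\frac{\kappa}{Y_*^2}\ \text{ on }(0,d),\qquad\int_0^d\frac1{Y_*}=1,\qquad\int_0^1Y_*'^2=\kappa .
\end{equation}
Let $Y\ge0$ belong to $H_0^1(0,1)$ and satisfy $\int_0^d1/Y\le1$. Integration by parts gives
\[
\int_0^1Y'Y_*'=\kappa\int_0^d\frac Y{Y_*^2}\ge\kappa\int_0^d\Big(\frac2{Y_*}-\frac1Y\Big)\ge\kappa .
\]
The boundary terms vanish because $Y=O(u^{1/2})$ and $Y_*'=O(u^{-1/3})$ at $0$, and similarly at $1$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{var}
\int_0^1Y'^2\ge\kappa(d).
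\end{equation}

\noindent\emph{Lower bound for $c_K(d)$.} We claim that $e^2K^2J\ge\kappa(d)-o(1)$ uniformly over regular mixtures. It suffices to treat sequences along which $K^2J$ is bounded and the failure probabilities converge to some $d>0$. By (\ref{energy}), the functions $Y_K=eKy$ are bounded in $H_0^1$. Along a subsequence they converge weakly, and uniformly, to some $Y\ge0$.

For each stratum with $\Lambda_k(\tau)\ge1$, let $u_k$ be the value of $u(t)$ when $\Lambda_k(t)=1$. Let $\nu_K$ put mass $p_k$ at each $u_k$. Since
\[
|1\{x\ge1\}-(1-e^{-x})|\le2xe^{-x},
\]
we have $|\nu_K[0,u(t)]-u(t)|\le2y(u(t))=O(1/K)$. So $\nu_K$ converges weakly to Lebesgue measure on $[0,d]$. By (\ref{y}), $p_k\le ey(u_k)=Y_K(u_k)/K$. Hence $\int(Y_K+\varepsilon)^{-1}\dd\nu_K\le1$ for each $\varepsilon>0$. Letting $K\to\infty$ and then $\varepsilon\to0$ gives $\int_0^d1/Y\le1$. The claim follows from (\ref{var}) and the weak lower semicontinuity of the energy.

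Now average the claim over $(W,C)$ given $R=0$. Jensen's inequality and the monotonicity of $\kappa(d)/d$ give $\liminf e^2K^2c_K(d)\ge\kappa(d)/d$.

\medskip\noindent\emph{Upper bound for $c_K(d)$.} Take $p_K=1-d$, and for $j<K$ take $p_j$ proportional to $\sin^2(\alpha j/K)$ with sum $d$. Define $a_j>0$ by
\[
1-(1-a_j)e^{a_j}=\frac{\sin^2(\alpha j/K)}{\sin^2(\alpha(j+1)/K)},\qquad1\le j\le K-1 .
\]
The left side increases from $0$ to $\infty$ with $a_j$, and the sine is log-concave on $(0,\pi)$. So the $a_j$ increase. Uniformly in $j$, we have $1-a_j=O(1/j)$ and $p_j=O(j^2/K^3)$. When $j/K\to s\in(0,1]$,
\[
K(1-a_j)\to\frac{2\alpha}e\cot(\alpha s),\qquad Kp_j\to\frac{2\alpha}{D}\sin^2(\alpha s).
\]
For large $K$, (\ref{balance}) holds with $\ell\sim p_{K-1}/\{e(1-d)\}$.

Consider the mixture of Lemma \ref{relay}. In stratum $j<K$, $\psi$ lies between $1-a_j$ and $1-a_{j-1}$. By dominated convergence, the contribution of these strata to $e^2K^2J$ tends to
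\[
\frac{8\alpha^3}D\int_0^1\cos^2(\alpha s)\dd s=\frac{4\alpha^2(\alpha+\sin\alpha\cos\alpha)}D .
\]
The failures in stratum $K$ contribute $O(1/K)$. The contribution of the survivors tends to
\[
\frac{4\alpha^2\sin^4\alpha}{D^2(1-d)}=-\frac{4\alpha^2\sin\alpha\cos\alpha}D .
\]
The total is $\kappa(d)$. The failure probability exceeds $d$ and tends to $d$. Lemma \ref{approx} completes the proof. \fin

\subsection*{A.5 Proof of Theorem \ref{rank}}

At $\beta=0$, the triple $(S,T,\Delta)$ is a regular mixture. Let $U=u(T)$ for a failure, and draw $U$ uniformly from $(d,1)$ for a survivor. Then $U$ is uniform on $(0,1)$, the test is based on the ranks of the $U_i$, and the score for $\beta$ given $(U,X)$ is $Xy'(U)$.

By H\'ajek's theorem, the rank statistic equals $\sum(X_i-\E X)b(U_i)+o_p(\sqrt n)$ at $\beta=0$ (van der Vaart, 1998, Chapter 13). The fully stratified log-rank test attains the information $dV$. By Le Cam's third lemma, the relative efficiency is therefore
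\[
\Big(\int_0^1by'\Big)^2\Big/\Big(d\int_0^1b^2\Big).
\]
Since $b$ is monotone and square integrable, $b(u)=O(u^{-1/2})$ at $0$. Hence $\int_0^du^{3/4}\omega<\infty$ and $\int_0^d\sqrt\omega<\infty$. Since $y\le u$, integration by parts gives
\begin{equation}\label{parts}
\int_0^1by'=\int_0^d\omega y+\{b(d)-b(d+)\}y(d),
\end{equation}
and both terms are nonnegative. We show that $K$ times the infimum of (\ref{parts}) tends to $\frac14(\int_0^d\sqrt\omega)^2$.

\emph{Lower bound.} We may assume $\int\omega y=O(1/K)$. Since $y'\le1$, we have $\int_0^dy\ge(\max y)^2/2$, so $\max y\to0$. Let $\sigma_k$ be the image under $u$ of the subprobability measure $4\Lambda_ke^{-2\Lambda_k}\dd\Lambda_k$, and put $\sigma=\sum p_k\sigma_k$. Keep only the diagonal terms in the product $y\dd u$, and apply the Cauchy--Schwarz inequality twice:
\[
\int_0^d\omega y\ge\frac14\sum_kp_k^2\int\omega\dd\sigma_k\ge\frac1{4K}\Big(\int\sqrt\omega\dd\sigma\Big)^2 .
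\]
The inequality $|(1+2x)e^{-2x}-e^{-x}|\le xe^{-x}$ shows that $|\sigma[0,u]-u|\le y(u)$ on $[0,d]$. So $\sigma$ converges weakly to Lebesgue measure on $[0,d]$, and $\liminf\int\sqrt\omega\dd\sigma\ge\int_0^d\sqrt\omega$.

\emph{Upper bound.} Let $\varrho$ be a positive continuous probability density on $(0,d]$ that is proportional to $u^{-3/4}$ near $0$. Cut $(0,d]$ into $K-1$ intervals of equal $\varrho$-mass, with lengths $p_1,\ldots,p_{K-1}$. Let strata with these weights fail completely, one after another, and let stratum $K$ have no failures.

Then $y(d)=0$, the mean of $y$ on the $j$th interval is $p_j/4$, and $Ky(u)=O(u^{3/4})$ uniformly. Hence $K\int\omega y\to\frac14\int\omega/\varrho$. Taking $\varrho$ proportional to $\sqrt\omega$ outside a shrinking neighbourhood of $0$ brings $\int\omega/\varrho$ arbitrarily close to $(\int\sqrt\omega)^2$.

Approximate these mixtures by regular ones with the same $d$, as in Lemma \ref{approx}. Both $u(t)$ and $y(u(t))$ converge uniformly, and the functions $y$ are equicontinuous because $J\le1$. So $y$ converges uniformly. As $y\le u$, dominated convergence shows that (\ref{parts}) converges. This proves the formula for the limit.

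\emph{Maximization over $b$.} Identity (\ref{parts}) also holds with $Y_*$ in place of $y$. By (\ref{cyc}) and the Cauchy--Schwarz inequality,
\[
\Big(\int_0^d\sqrt\omega\Big)^2\le\int_0^d\omega Y_*\int_0^d\frac1{Y_*}\le\int_0^1bY_*'\le\Big(\kappa(d)\int_0^1b^2\Big)^{1/2}.
\]
Equality holds throughout for $b=Y_*'/(2\alpha)\in\mathcal B_d$, which gives the cycloid scores.

Finally, take $K=2$ in the upper-bound construction. Then $\int_0^dy=d^2/4$, and the log-rank scores have $\omega\le1/(1-d)$. This gives the bound in Remark 3. \fin

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Andersen, P. K., Borgan, \O., Gill, R. D. and Keiding, N. (1993). \emph{Statistical Models Based on Counting Processes}. Springer.
\item Bickel, P. J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. \emph{Ann. Statist.} 9, 1301--1309.
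\item Bose, S. and Slud, E. (1995). Maximin efficiency-robust tests and some extensions. \emph{J. Statist. Plann. Inference} 46, 105--121.
\item Cox, D. R. (1972). Regression models and life-tables. \emph{J. R. Statist. Soc.} B 34, 187--220.
\item Detais, A. and Dupuy, J.-F. (2008). Maximum likelihood estimation in a partially observed stratified regression model with censored data. arXiv:0805.0745.
\item Dupuy, J.-F. and Leconte, E. (2009). A study of regression calibration in a partially observed stratified Cox model. \emph{J. Statist. Plann. Inference} 139, 317--328.
\item Gastwirth, J. L. (1966). On robust procedures. \emph{J. Amer. Statist. Assoc.} 61, 929--948.
\item Hodges, J. L. and Lehmann, E. L. (1956). The efficiency of some nonparametric competitors of the $t$-test. \emph{Ann. Math. Statist.} 27, 324--335.
\item Hougaard, P. (1986). Survival models for heterogeneous populations derived from stable distributions. \emph{Biometrika} 73, 387--396.
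\item Lagakos, S. W. and Schoenfeld, D. A. (1984). Properties of proportional-hazards score tests under misspecified regression models. \emph{Biometrics} 40, 1037--1048.
\item Li, Y., Betensky, R. A., Louis, D. N. and Cairncross, J. G. (2002). The use of frailty hazard models for unrecognized heterogeneity that interacts with treatment: considerations of efficiency and power. \emph{Biometrics} 58, 232--236.
\item Lu, X. and Tsiatis, A. A. (2008). Improving the efficiency of the log-rank test using auxiliary covariates. \emph{Biometrika} 95, 679--694.
\item Morgan, T. M. (1986). Omitting covariates from the proportional hazards model. \emph{Biometrics} 42, 993--995.
\item Nan, B., Emond, M. J. and Wellner, J. A. (2004). Information bounds for Cox regression models with missing data. \emph{Ann. Statist.} 32, 723--753.
\item Oakes, D. and Jeong, J.-H. (1998). Frailty models and rank tests. \emph{Lifetime Data Anal.} 4, 209--228.
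\item Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{J. Amer. Statist. Assoc.} 89, 846--866.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item Ye, T., Shao, J. and Yi, Y. (2024). Covariate-adjusted log-rank test: guaranteed efficiency gain and universal applicability. \emph{Biometrika} 111, 691--705.
\end{list}

\end{document}
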